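\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\U{\mathcal{U}}
\def\bfeta{\boldsymbol{\eta}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title[The exact regret of random utility models]{The Exact Regret of Random Utility Models\\ in Online Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the worst-case regret of the Social Surplus Algorithm for every additive random utility model (RUM). With no assumption on the shocks, the regret equals an explicit functional of their distribution up to an absolute factor. For any fixed RUM, no time-varying schedule of learning parameters improves the optimized rate. It follows that a RUM is Hannan consistent if and only if its shock differences have no atoms, and that it has regret $O(\sqrt T)$ if and only if they are integrable with bounded densities. For all RUMs of the latter kind we find the optimal schedule and the exact constant. The known bound $\sqrt{2\varphi(0)LT}$ is replaced by the asymptotically exact value $(2T\int_0^{\varphi(0)}\Lambda)^{1/2}$, where $\Lambda\le L$ measures the curvature of the social surplus function at each level of generalized entropy. We also find the exact constant when the horizon is unknown.
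\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In an additive random utility model (RUM), a decision maker (DM) adds a shock $\epsilon_i$ to the value $z_i$ of each of $N$ alternatives and selects the largest sum. Since the work of \citet{McFadden1978}, this model has been analyzed through its social surplus function $\varphi(z)=\EE\max_i\{z_i+\epsilon_i\}$, whose gradient is the vector of choice probabilities.

\citet{Melo2021} asks how well such a DM learns when she chooses $T$ times and values each alternative by its past payoffs. He calls the resulting rule the Social Surplus Algorithm (SSA). His Theorem 1 makes two assumptions: the shocks have mean zero and a fully supported density, and $2\,\mathrm{Tr}\,\nabla^2\varphi\le L$. If payoffs are bounded by $u_{\max}$ and the shocks are multiplied by a learning parameter $\eta$, the theorem bounds the regret by
\begin{equation}\label{melo}
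\eta\varphi(0)+\frac{L}{2\eta}Tu_{\max}^2,\qquad\text{with minimum value}\qquad u_{\max}\sqrt{2\varphi(0)LT}.
\end{equation}
\citet{MeloMuller2025} obtain a bound of the same form whenever the differences $\epsilon_i-\epsilon_j$ have bounded densities. Both results give sufficient conditions and upper bounds. They do not say which RUMs learn, how fast they learn, or how the learning parameter is best chosen. This paper answers these questions and makes four contributions.

First, we remove both assumptions and prove a matching lower bound. For every shock distribution, Theorem \ref{main} gives the regret of the SSA within a factor $11$, uniformly in $N$, $T$ and $\eta$. It also gives the best rate over all deterministic schedules $\eta_1,\ldots,\eta_T$, however irregular. Necessary and sufficient conditions for Hannan consistency and for regret $O(\sqrt T)$ follow.

Second, we study the role of the number of alternatives. With dependent shocks, an oscillating schedule can beat every constant parameter by a factor of order $\sqrt N$ (Proposition \ref{jitter}). With i.i.d.\ shocks this cannot happen, and Theorem \ref{iid} expresses the optimal regret through order statistics, up to absolute constants.

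Third, we compute exact constants for every RUM whose regret is $O(\sqrt T)$. Theorem \ref{exact} replaces the product $\varphi(0)L$ in \eqref{melo} by the area under a concave function $\Lambda\le L$ on $[0,\varphi(0)]$. An explicit schedule attains the resulting value, and no schedule does better. The same function yields the exact constants for a constant parameter and for an unknown horizon.

Fourth, we apply the formula to generalized nested logit (GNL) models and lower their known regret bounds.

In \S\ref{s2} we set up the problem and determine the rates. The exact constants are in \S\ref{s3} and the GNL application is in \S\ref{s4}. Earlier work is discussed in \S\ref{s5} and open questions in \S\ref{s6}. Appendix \ref{proofs} contains all proofs.

\smallskip
\noindent\textbf{Notation.} For $y\in\RR^N$, $\max y$ is the largest coordinate, $I(y)$ is the smallest index attaining it, and $\gap(y)$ is the largest coordinate minus the second largest. The unit vectors are $e_i$, and $\mathbf 1=\sum_ie_i$. The derivative in direction $u$ is $\partial_u$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

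\section{Online decision problems and the regret of the SSA}\label{s2}

There are $N\ge2$ alternatives. In period $t$ the DM picks a probability vector $x_t$, and then the environment reveals a payoff vector $u_t\in\U=[-1,1]^N$.\footnote{For payoffs bounded by $u_{\max}$, multiply all regrets and learning parameters by $u_{\max}$.} Let $\theta_t=u_1+\cdots+u_t$ and $\theta_0=0$.

A RUM is an \emph{arbitrary} random vector $\epsilon\in\RR^N$, with choice probabilities $p_i(z)=\PP(I(z+\epsilon)=i)$. A \emph{schedule} is a deterministic sequence $\bfeta=(\eta_t)$ of positive numbers. The SSA with this schedule plays
\[
x_t=p(\theta_{t-1}/\eta_t).
\]
The algorithm of \citet{Melo2021} is the case $\eta_t\equiv\eta$.

\begin{definition}
The worst-case regret of a schedule is
\[
R_T(\bfeta)=\sup_{u_1,\ldots,u_T\in\U}\Big\{\max\theta_T-\sum_{t=1}^T\langle u_t,x_t\rangle\Big\}.
\]
For a constant schedule we write $R_T(\eta)$. We set $R_T^c=\inf_\eta R_T(\eta)$ and $R_T^*=\inf_{\bfeta}R_T(\bfeta)$. The RUM is Hannan consistent if $R^*_T=o(T)$.
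\end{definition}

\subsection{Arbitrary shocks}
Let $g_i=\max\epsilon-\epsilon_i$ be the handicap of alternative $i$. Let $d(y,u)=\max(y+u)-\max y-u_{I(y)}$ be the gain from revising the choice at $y$ after seeing $u$. Define
\begin{gather*}
B_T(\eta)=\max_i\EE\min\{2T,\eta g_i\},\qquad
S(\eta)=\sup_{\theta\in\RR^N,\,u\in\U}\EE\,d(\theta+\eta\epsilon,u),\\
Q(\delta)=\max_{i\ne j}\,\sup_{a\in\RR}\PP(a\le\epsilon_j-\epsilon_i\le a+\delta).
\end{gather*}
Here $B_T$ measures the bias caused by the shocks, and $S$ measures the instability of choice. The concentration function $Q$ depends only on the pairwise differences. All three are finite for every RUM.

\begin{theorem}\label{main}
For every RUM and every $T\ge4$ the following hold.
\begin{itemize}
\item[i)] For all $\eta>0$,
\[
\tfrac1{11}\big(B_T(\eta)+TS(\eta)\big)\le R_T(\eta)\le B_T(\eta)+TS(\eta).
\]
\item[ii)] With $\rho_T=\inf_{\eta>0}\{B_T(\eta)+TQ(1/\eta)\}$,
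\[
\tfrac1{18}\rho_T\le R_T^*\le R_T^c\le4N^2\rho_T.
\]
\end{itemize}
\end{theorem}

Part i) contains \eqref{melo}. Under Melo's assumptions we have $B_T(\eta)\le\eta\varphi(0)$. Moreover, $\EE\,d(\theta+\eta\epsilon,u)$ is the Bregman divergence of $\eta\varphi(\cdot/\eta)$, so that $S(\eta)\le L/(2\eta)$. Part ii) identifies the assumptions that learning requires.

\begin{definition}
A RUM is regular if every difference $\epsilon_i-\epsilon_j$, $i\ne j$, is integrable and has a bounded density.
\end{definition}

\begin{corollary}\label{iff}
\begin{itemize}
\item[i)] A RUM is Hannan consistent if and only if no difference $\epsilon_i-\epsilon_j$, $i\ne j$, has an atom. In that case the constant parameter $\eta=\sqrt T$ gives regret $o(T)$.
\item[ii)] If the RUM is regular, then $R_T^c=O(\sqrt T)$. Otherwise $R_T^*/\sqrt T\to\infty$.
\end{itemize}
\end{corollary}

Two examples, with $N$ fixed, illustrate the rates that \eqref{melo} does not cover. First, take i.i.d.\ shocks with density proportional to $|x|^{\alpha-1}e^{-|x|}$, where $0<\alpha<1/2$. They satisfy Melo's first assumption. For small $\delta$ we have $Q(\delta)\asymp\sum_n\PP(n\delta\le\epsilon_1<(n+1)\delta)^2\asymp\delta^{2\alpha}$, and therefore $R_T^*\asymp T^{1/(1+2\alpha)}$. Every exponent in $(1/2,1)$ thus occurs. Second, i.i.d.\ Cauchy shocks have $Q(1/\eta)\asymp1/\eta$ and $B_T(\eta)\asymp\eta\log(2T/\eta)$ for $1\le\eta\le T$. They give $R_T^*\asymp\sqrt{T\log T}$.

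The comparison between $R_T^*$ and $R_T^c$ in Theorem \ref{main} loses a power of $N$. Some power is unavoidable.

\begin{proposition}\label{jitter}
For every even $N$ there is a RUM such that $R_T^c\ge T/11$ and $R_T^*\le8T/\sqrt N$ for all large $T$.
\end{proposition}

\subsection{Independent shocks}
For i.i.d.\ shocks the dependence on $N$ can be determined as well, and the supremum over $\theta$ in $S$ can be removed. Let
\[
W(\eta)=\max_{2\le k\le N}\PP\big(\eta\gap(\epsilon_1,\ldots,\epsilon_k)\le1\big).
\]

\begin{theorem}\label{iid}
Let $\epsilon_1,\ldots,\epsilon_N$ be i.i.d.\ with any distribution, and let $T\ge6$. Then, with absolute constants,
\[
R_T(\eta)\asymp B_T(\eta)+TW(\eta)\quad\text{for all }\eta>0,\qquad
R_T^*\asymp\inf_{\eta>0}\{B_T(\eta)+TW(\eta)\}.
\]
\end{theorem}

For instance, exponential shocks have $W(\eta)\asymp\min\{1,1/\eta\}$, which gives the familiar order $\min\{T,\sqrt{T\log N}\}$. Uniform shocks have $W(\eta)\asymp\min\{1,N/\eta\}$, so even their best schedule has regret of order $\min\{T,\sqrt{NT}\}$.

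\section{The SSA and the optimal learning parameter}\label{s3}

In this section the RUM is regular. Subtracting one random variable from all shocks does not affect choices. We may therefore assume that $\epsilon$ is integrable and that $\min_i\EE\epsilon_i=0$, as is the case for mean-zero shocks. Then $\varphi$ is finite and convex, and $\nabla\varphi=p$ is Lipschitz. In particular, $\nabla^2\varphi$ exists almost everywhere. Put
\[
m=\varphi(0)>0,\qquad H(z)=\varphi(z)-\langle z,p(z)\rangle=\EE\,\epsilon_{I(z+\epsilon)}.
\]
The \emph{generalized entropy} $H(z)$ lies in $[0,m]$. It equals $-\varphi^*(p(z))$, where the conjugate $\varphi^*$ is the regularizer that represents the RUM \citep{HofbauerSandholm2002}.

\begin{definition}
A pair $(a,b)\in\RR^2$ is a curvature bound if
\[
\langle u,\nabla^2\varphi(z)u\rangle\le a+bH(z)\qquad\text{for almost all $z$ and all $u\in\U$.}
\]
The curvature profile of the RUM is
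\[
\Lambda(h)=\inf\{a+bh:\ (a,b)\text{ is a curvature bound}\},\qquad h\in[0,m].
\]
\end{definition}

Thus $\Lambda$ is the concave envelope of curvature plotted against entropy. It is continuous on $[0,m]$ and positive in the interior (Lemma \ref{basic}). Let $J=\int_0^m\Lambda$. For $\tau\in[0,1]$ define $h(\tau)$ and $s^*(\tau)$ by
\begin{equation}\label{path}
\int_0^{h(\tau)}\Lambda=(1-\tau)J,\qquad s^*(\tau)=\frac{\Lambda(h(\tau))}{\sqrt{2J}}.
\end{equation}

\begin{theorem}\label{exact}
For every regular RUM the following hold.
\begin{itemize}
\item[i)] \emph{(Constant parameter.)} $\displaystyle\lim_{T\to\infty}R_T^c/\sqrt T=\sqrt{2m\max\Lambda}$.
\item[ii)] \emph{(Known horizon.)}
\[
\lim_{T\to\infty}\frac{R_T^*}{\sqrt T}=\Big(2\int_0^{m}\Lambda(h)\,dh\Big)^{1/2}.
\]
The limit is attained by $\eta_t=\sqrt T\,s^*((t-\frac12)/T)$. For any schedules $\bfeta^T$ that attain it, $\eta^T_{\lceil\tau T\rceil}/\sqrt T\to s^*(\tau)$ in measure on $(0,1)$.
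\item[iii)] \emph{(Unknown horizon.)} Over infinite schedules,
\[
\min_{\bfeta}\,\limsup_{T\to\infty}\frac{R_T(\bfeta)}{\sqrt T}=2\max_{h\in[0,m]}\sqrt{h\Lambda(h)}.
\]
If $h_*$ is a maximizer, then $\eta_t=\sqrt{t\Lambda(h_*)/h_*}$ attains the minimum.
\end{itemize}
\end{theorem}

We make three comments. First, under Melo's trace condition $(L,0)$ is a curvature bound. Hence
\[
J\le m\max\Lambda\le\varphi(0)L,
\]
and the first inequality is strict unless $\Lambda$ is constant. Outside that case, the schedule in ii) has strictly smaller asymptotic regret than the best constant parameter. It therefore improves on every bound that can be proved for a constant parameter.

Second, the optimal schedule is unimodal, because it traces the graph of $\Lambda$ from right to left. If $\Lambda(0)=0$, the DM should let the relative size of her shocks fall to zero as the horizon approaches.

Third, concavity gives $J\ge\frac12m\max\Lambda$. For a regular RUM, scheduling thus gains at most a factor $\sqrt2$ in the limit. The binary probit model with standard normal shocks attains this factor. There $\max_{u\in\U}\langle u,\nabla^2\varphi\,u\rangle=2H$ and $m=1/\sqrt\pi$, so ii) gives $\sqrt{2T/\pi}$, which agrees with the minimax regret of \citet{Cover1965}.

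\section{The SSA and GNL models}\label{s4}

The GNL model of \citet{WenKoppelman2001} has nest parameters $\lambda_k\in(0,1]$ and allocation weights $\alpha_{ik}\ge0$ with $\sum_k\alpha_{ik}=1$. With centered shocks, its social surplus function is
\[
\varphi(z)=\log\sum_k\Big(\sum_i(\alpha_{ik}e^{z_i})^{1/\lambda_k}\Big)^{\lambda_k},
\]
and $m\le\log N$. Let $\lambda=\min_k\lambda_k$.

\begin{proposition}\label{gnl}
Every GNL model is regular and has $\Lambda(h)\le\min\{1/\lambda,\ h/(\lambda^2\log2)\}$. The constants in parts i), ii) and iii) of Theorem \ref{exact} are at most
\[
\sqrt{2m/\lambda},\qquad\sqrt{2m/\lambda-\log2},\qquad2\sqrt{m/\lambda}.
\]
Equality holds for nested logit models whose nests have even sizes and a common parameter $\lambda$.
\end{proposition}

For comparison, Proposition 2 of \citet{Melo2021} has the constant $\sqrt{2(2/\lambda-1)\log N}$. \citet{MeloMuller2025} report the smoothness constant $1/\lambda$ for the nested logit, which corresponds to the first of our three values. The cases of equality show that no schedule removes the term $2m/\lambda$.

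\section{Related literature}\label{s5}

Perturbing cumulative payoffs is an idea of \citet{Hannan1957}. The upper bound in Theorem \ref{main}i) is the be-the-leader argument of \citet{KalaiVempala2005}, in the Bregman form of \citet{Abernethy2014}, with a truncation added. \citet{Abernethy2015} control the instability of i.i.d.\ perturbations through their hazard rate, which is a sufficient condition. Theorem \ref{iid} is two-sided and needs no density. For centered shocks with a fully supported density, the first half of Corollary \ref{iff}ii) is due to \citet{MeloMuller2025}, who rely on \citet{MNS2022}. We add the converse and the rates for all other RUMs.

The closest work on lower bounds is \citet{GPS2017}, which treats multiplicative weights, that is, the multinomial logit. For even $N$ they show that $\sqrt{2T\log N}$ is asymptotically exact for constant and for decreasing learning rates. For arbitrary rates they prove a lower bound of about two thirds of this value, and they suggest that larger rates near the horizon may help. We borrow their two devices, advancing a single alternative and looping between two states, in the proofs of Theorems \ref{main}i) and \ref{iid}. For a general RUM these devices are not enough, because the states at which choice is unstable move with $\eta_t$. The proof of Theorem \ref{main}ii) instead refines the classical argument that deterministic forecasters have linear regret.

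Scaling limits and supersolutions for the experts problem are developed by \citet{Rokhlin2017}, \citet{DrenskaKohn2020} and \citet{KKW2020}. The last paper analyzes Gaussian perturbations whose variance shrinks to zero at the horizon. Our proof of Theorem \ref{exact} shares this viewpoint, but it applies it to the value function of an arbitrary schedule. Those papers concern the best of all algorithms. We take the DM's RUM as given and claim no new bound for the unrestricted problem.

\section{Final remarks}\label{s6}

The tails of the shock differences and their concentration function determine the rate at which a RUM learns. When that rate is $\sqrt T$, the curvature profile determines the constant and the optimal schedule.

Two questions remain open. The largest possible ratio $R_T^c/R_T^*$ lies between the orders $\sqrt N$ and $N^2$, and we do not know its true order. In addition, our lower bounds concern deterministic schedules. Learning parameters that respond to the observed payoffs need a separate analysis.

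\appendix
\section{Proofs}\label{proofs}

Three elementary facts are used repeatedly. A period with $u_t=0$ leaves the regret unchanged. For integers $k\ge1$ we have $Q(k\delta)\le kQ(\delta)$. Finally, for $u\in\U$,
\begin{equation}\label{dgap}
0\le d(y,u)\le(2-\gap(y))_+ .
\end{equation}
A union bound over pairs in \eqref{dgap} gives
\begin{equation}\label{SQ}
S(\eta)\le N(N-1)Q(4/\eta)\le4N^2Q(1/\eta).
\end{equation}

\begin{lemma}\label{bias}
If $\eta_t\ge\eta$ in $k$ of the $T$ periods, then $R_T(\bfeta)\ge(k/T)B_T(\eta)$.
\end{lemma}

\begin{proof}
Let $u_t=2e_i-\mathbf1$ in those periods and $u_t=0$ in the others. In the $n$th of those periods, alternative $i$ leads all others by $2(n-1)$, so it is not chosen when $\eta g_i>2(n-1)$. The regret is therefore at least
\[
2\sum_{n=1}^k\PP(\eta g_i>2(n-1))\ge\EE\min\{2k,\eta g_i\}\ge\frac kT\,\EE\min\{2T,\eta g_i\}.
\]
Now maximize over $i$.
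\end{proof}

Given a schedule, let $\bar\eta$ be a median of $\eta_1,\ldots,\eta_T$, and call period $t$ \emph{low} if $\eta_t\le\bar\eta$. At least $T/2$ periods are low, and Lemma \ref{bias} gives
\begin{equation}\label{median}
B_T(\bar\eta)\le2R_T(\bfeta).
\end{equation}

\subsection{Proof of Theorem \ref{main}}
i) Fix a payoff sequence and let $i=I(\theta_T)$. Put $y_t=\theta_t+\eta\epsilon$ and $d_t=d(y_{t-1},u_t)$. The regret is $\EE r$, where $r=\max\theta_T-\sum_t(u_t)_{I(y_{t-1})}\le2T$. Telescoping gives
\[
r=\big[\max\theta_T+\max y_0-\max y_T\big]+\sum_td_t .
\]
Since $\max\theta_T+\eta\epsilon_i\le\max y_T\le\max\theta_T+\max y_0$, the bracket lies in $[0,\eta g_i]$. Hence
\begin{equation}\label{pathwise}
\sum_td_t\le r\le\min\{2T,\eta g_i\}+\sum_td_t,
\end{equation}
which proves the upper bound.

For the lower bound write $R=R_T(\eta)$, $B=B_T(\eta)$ and $n=\lfloor T/3\rfloor$. Lemma \ref{bias} gives $B\le R$. Fix $\theta\in\RR^N$ and $u\in\U$. Adding a multiple of $\mathbf1$ to $\theta$ does not change $d$, so assume that $\max\theta=n+1$, attained at coordinate $i$. Obtain $\theta'$ by raising to $-n-1$ every coordinate of $\theta$ below that level.

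If $\eta g_i<2n$, every modified coordinate trails coordinate $i$ by more than $2$ in both $\theta+\eta\epsilon$ and $\theta'+\eta\epsilon$. The two values of $d$ then agree. The complementary event has probability at most $B/(2n)$, and $d\le2$. Thus
\[
\EE\,d(\theta'+\eta\epsilon,u)\ge\EE\,d(\theta+\eta\epsilon,u)-B/n .
\]
The environment can reach $\theta'$ in $n+1$ periods and then play $u,-u,\ldots,u$ for $2n-1$ periods. By \eqref{pathwise}, and after taking the supremum over $\theta$ and $u$, we get $R\ge nS(\eta)-B$. As $T\le5n$, it follows that $TS(\eta)\le10R$. Adding $B\le R$ proves i).

ii) The upper bound follows from i) and \eqref{SQ}. For the lower bound, fix a schedule and let $\delta=1/(2\bar\eta)$. Take any two alternatives, labelled $1$ and $2$, and any interval $[a,a+\delta]$. Put
\[
X=\epsilon_2-\epsilon_1,\qquad q=\PP(a\le X\le a+\delta),\qquad\pi=\PP(X<a)+q/2 .
\]
Let $x^*=\pi e_1+(1-\pi)e_2$. For a probability vector $x$, let $D(x)=\max_{j\in\{1,2\}}(x_j^*-x_j)$. This is nonnegative because $x_1^*+x_2^*=1$.

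If $z_1-z_2<a$, then $p_1(z)\le\PP(X<a)=x^*_1-q/2$. If $z_1-z_2>a+\delta$, then $p_2(z)\le\PP(X>a+\delta)=x^*_2-q/2$. Therefore
\begin{equation}\label{dodge}
D(p(z))\ge q/2\qquad\text{whenever }z_1-z_2\notin[a,a+\delta].
\end{equation}

In period $t$ the environment takes $j\in\{1,2\}$ attaining $D(x_t)$ and plays $u_t=\kappa_t(2e_j-\mathbf1)$ with $\kappa_t\in\{\frac12,1\}$. For either value of $\kappa_t$,
\[
\langle u_t,x^*-x_t\rangle=2\kappa_tD(x_t)\ge D(x_t).
\]
The two resulting values of $\langle\theta_t,e_1-e_2\rangle$ differ by $1$. If period $t+1$ is low, the interval $\eta_{t+1}[a,a+\delta]$ has length at most $\frac12$, and the environment chooses $\kappa_t$ so as to miss it. By \eqref{dodge}, $D(x_t)\ge q/2$ in every low period $t\ge2$.

Since $\max\theta_T\ge\langle\theta_T,x^*\rangle$, we obtain $R_T(\bfeta)\ge(T/2-1)q/2\ge Tq/8$. Taking the supremum over pairs and intervals gives $TQ(1/\bar\eta)\le2TQ(\delta)\le16R_T(\bfeta)$. Together with \eqref{median}, this yields $\rho_T\le18R_T(\bfeta)$.\qed

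\subsection{Proof of Corollary \ref{iff}}
i) As $\delta\downarrow0$, $Q(\delta)$ decreases to the largest mass of an atom of a difference. If that mass is positive, $\rho_T/T$ is bounded away from zero. If it is zero, then $S(\sqrt T)\to0$ by \eqref{SQ}. Moreover, $B_T(\sqrt T)/T=\max_i\EE\min\{2,g_i/\sqrt T\}\to0$. Now apply Theorem \ref{main}.

ii) A regular RUM has $B_T(\eta)=O(\eta)$ and $Q(\delta)=O(\delta)$, so $\rho_T=O(\sqrt T)$.

Conversely, suppose that $B_T(\eta_T)+TQ(1/\eta_T)=O(\sqrt T)$ along a sequence of horizons. Then the differences have no atoms, so $g_1+g_2>0$ almost surely and $B_T(\eta)\ge c\min\{T,\eta\}$ for some $c>0$. Subdividing a bounded interval of positive probability gives $Q(\delta)\ge c'\min\{1,\delta\}$ for some $c'>0$. These two bounds force $\eta_T\asymp\sqrt T$.

Hence $\EE\min\{2T/\eta_T,g_i\}$ is bounded, and every $g_i$ is integrable. Also $Q(\delta_T)\le C\delta_T$ for $\delta_T=1/\eta_T\to0$. Cover an interval of length $\ell$ by $\lceil\ell/\delta_T\rceil$ intervals of length $\delta_T$. In the limit, each difference gives it probability at most $C\ell$. So the RUM is regular.\qed

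\subsection{Proof of Proposition \ref{jitter}}
Let $N=2n$ and label the alternatives $(a,b)\in\{1,\ldots,n\}\times\{0,1\}$, in lexicographic order. Let $\xi$, $U$ and $V$ be independent and uniform on $\{1,\ldots,n\}$, $[-\frac12,\frac12]$ and $[0,1]$. For a large number $M$, define
\[
\tilde\epsilon_{ab}=4a(\xi+U-M)-2a^2+bV,\qquad
\epsilon_{ab}=\tilde\epsilon_{ab}-bV\,1_{\{a=\xi\}} .
\]
We show that $\epsilon$ has the stated properties.

\emph{Constant parameters.} Take $z_{ab}=4aM$. Up to a common term, $z_{ab}+\epsilon_{ab}$ equals $-2(a-\xi-U)^2+bV1_{\{a\ne\xi\}}$. When $|U|<\frac14$, the maximizers are exactly $(\xi,0)$ and $(\xi,1)$. On this event, $d(\eta z+\eta\epsilon,u)=2$ for $u_{ab}=2b-1$. So $S(\eta)\ge1$ for every $\eta$, and Theorem \ref{main} gives $R_T^c\ge T/11$.

\emph{An oscillating schedule.} Let $k=\lceil\sqrt n\rceil$. Divide time into blocks of $k$ periods, and within each block use $\eta_t=M-s$ for $s=0,\ldots,k-1$. Then
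\[
\eta_t\epsilon_{ab}=M(\epsilon_{ab}+4as)+O(1),
\]
where $O(1)$ is bounded in terms of $n$ alone. In computing $x_t$, replace $\xi$ by $\xi-s$ in the definition of $\epsilon$. This changes the law of the choice by at most $s/n$ in total variation. After the replacement, the vector of scores is $\theta_{t-1}+M\tilde\epsilon+O(1)$, except that the coordinate $(\xi-s,1)$, if it exists, is lowered.

Let $\tilde x_t$ be the SSA with shocks $\tilde\epsilon$ and constant parameter $M$. Let $y=\theta+M\tilde\epsilon$, where $\theta$ is the cumulative payoff at the start of the block. There is a constant $C_n$ such that both score vectors select $I(y)$ whenever $\gap(y)>C_n$ and $I(y)\ne(\xi-s,1)$.

The differences of $\tilde\epsilon$ have no atoms, and their concentration function $\tilde Q$ does not depend on $M$. Hence $\PP(\gap(y)\le C_n)\le N^2\tilde Q(2C_n/M)=o(1)$ as $M\to\infty$, uniformly in $\theta$. The $k$ events $\{I(y)=(\xi-s,1)\}$ are disjoint. So the average of $\|x_t-\tilde x_t\|_1$ over a block is at most
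\[
2\Big(\frac{k-1}n+\frac1k+o(1)\Big)\le\frac4{\sqrt n}+o(1).
\]
Since $\tilde\epsilon$ is bounded, Theorem \ref{main}i) and \eqref{SQ} bound the long-run average regret of $\tilde x_t$ by $4N^2\tilde Q(1/M)=o(1)$. For large $M$ we conclude that $\limsup_TR_T^*/T\le5/\sqrt n<8/\sqrt N$.\qed

\subsection{Proof of Theorem \ref{iid}}
Write $\gamma_k=\gap(\epsilon_1,\ldots,\epsilon_k)$.

\emph{Upper bounds.} By Theorem \ref{main}i) it suffices to prove $S(\eta)\le CW(\eta)$ with an absolute constant $C$. Rescale the shocks so that $\eta=1$, and write $W=W(1)$. For a finite measure $\nu$ on $\RR$, set
\[
\|\nu\|^2=\int\nu((x,x+1])^2dx=\iint(1-|a-b|)_+\,d\nu(a)\,d\nu(b).
\]
The functional $\|\cdot\|$ is translation invariant, monotone and subadditive. Let $\nu_r$ be the top part of $\nu$ of mass at most $r$, defined by $\nu_r((x,\infty))=\min\{r,\nu((x,\infty))\}$.

Let $\mu$ be the law of $\epsilon_1$. Represent each $\epsilon_i$ as the same nonincreasing function of an independent uniform variable $U_i$. For $r\in[1/N,1]$ take $k=\max\{2,\lceil1/r\rceil\}\le N$. If exactly two of $U_1,\ldots,U_k$ are at most $r$, the corresponding shocks are the two largest. Hence
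\[
W\ge\EE(1-\gamma_k)_+\ge\binom k2(1-r)^{k-2}\|\mu_r\|^2\ge\frac{\|\mu_r\|^2}{4er^2}.
\]
By monotonicity, $\|\mu_r\|\le2\sqrt{eW}\,(r+1/N)$ for all $r\in[0,1]$.

Now fix $\theta$, let $y=\theta+\epsilon$, and let $\nu$ be the sum of the laws of $y_1,\ldots,y_N$. The measure $\nu_r$ is a sum of translates of $\mu_{r_1},\ldots,\mu_{r_N}$ with $\sum_ir_i\le r$. Therefore
\begin{equation}\label{nur}
\|\nu_r\|\le2\sqrt{eW}\,(r+1).
\end{equation}
Let $E_x$ be the event that at least two coordinates of $y$ exceed $x$ and none exceeds $x+2$. Then $\EE(2-\gap(y))_+=\int\PP(E_x)\,dx$. Put $f=\nu((x,x+2])$ and $j=\lfloor\nu((x+2,\infty))\rfloor$. Independence gives $\PP(E_x)\le e^{-j}$. Combined with a union bound over pairs, it also gives $\PP(E_x)\le f^2e^{2-j}$. Thus
\[
\PP(E_x)\le e^{2-j}\min\{1,f\}^2\le e^{2-j}\,\nu_{j+2}((x,x+2])^2 .
\]
Bound the right side by its sum over all $j\ge0$ and integrate in $x$. By \eqref{dgap} and \eqref{nur},
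\[
\EE\,d(y,u)\le\sum_{j\ge0}4e^{2-j}\|\nu_{j+2}\|^2\le16e^3\,W\sum_{j\ge0}e^{-j}(j+3)^2 .
\]

\emph{Lower bounds.} Fix a schedule. Let $k$ attain the maximum in $W(\bar\eta)$, and let $\ell=\lfloor T/6\rfloor$. The environment uses $3\ell$ low periods and plays zero in all other periods. In the first $\ell$ of them it pays $1$ to alternatives $1,\ldots,k$ and $-1$ to the rest. This produces nonnegative regret and a cumulative payoff $\theta$. It groups the other $2\ell$ periods into consecutive pairs. In each pair it plays a fresh uniformly random $u\in\{-1,1\}^N$ and then $-u$.

A pair leaves $\theta$ unchanged. In its first period the DM earns zero in expectation. In its second period $t$ she earns $-\EE u_{I(y+u)}$, where $y=\theta+\eta_t\epsilon$. We have $\EE u_{I(y)}=0$, and $u_{I(y+u)}\ge u_{I(y)}$ always. The difference equals $2$ if $\gap(y)\le1$, the leader of $y$ receives $-1$ and the runner-up receives $1$. So the pair adds at least $\frac12\PP(\gap(y)\le1)$ to the expected regret.

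If $\bar\eta g_1<2\ell$, the leader of $y$ is among $1,\ldots,k$, and then $\gap(y)\le\bar\eta\gamma_k$. Hence $\PP(\gap(y)\le1)\ge W(\bar\eta)-B_T(\bar\eta)/(2\ell)$, and
\[
R_T(\bfeta)\ge\tfrac12\ell\,W(\bar\eta)-\tfrac14B_T(\bar\eta).
\]
With \eqref{median} and $T\le11\ell$, this gives $B_T(\bar\eta)+TW(\bar\eta)\le35R_T(\bfeta)$. For a constant schedule $\bar\eta=\eta$, so both lower bounds follow.\qed

\subsection{Three lemmas on regular RUMs}
Let $\varphi_s(y)=s\varphi(y/s)$ for $s>0$, and $\varphi_0(y)=\max y$. For $s>0$ we have $\nabla\varphi_s(y)=p(y/s)$ and $\partial_s\varphi_s(y)=H(y/s)$. Define
\[
\omega(\delta)=\sup\big\{|H((z+v)/\xi)-H(z)|:\ z\in\RR^N,\ \|v\|_\infty\le\delta,\ \xi>0,\ |\xi-1|\le\delta\big\}.
\]

\begin{lemma}\label{basic}
\begin{itemize}
\item[a)] $0\le\varphi(z)-\max z\le H(z)\le m=H(0)$, and $\inf H=0$.
\item[b)] $\omega(\delta)\to0$ as $\delta\to0$.
\item[c)] For all $z\in\RR^N$ and $u\in\U$, the function $f(r)=\varphi(z+ru)$ satisfies $f''(r)\le\Lambda(H(z+ru))$ for almost all $r$.
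\item[d)] $\Lambda$ is concave and continuous on $[0,m]$, and positive on $(0,m)$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The three inequalities follow, in order, from $\EE\epsilon_i\ge0$, from $\langle z,p(z)\rangle\le\max z$, and from the convexity of $\varphi$. If $\EE\epsilon_i=0$, then $H(re_i)\to0$ as $r\to\infty$, by dominated convergence.

b) Suppose that $i$ is chosen at $z$ and $j\ne i$ is chosen at $(z+v)/\xi$. Then $X=\epsilon_j-\epsilon_i$ satisfies $0\le z_i-z_j-X\le\delta(|X|+2)$. For every $K>0$, the two choices therefore differ with probability at most
\[
N^2\Big(Q(\delta(K+2))+\max_{i,j}\PP(|\epsilon_j-\epsilon_i|>K)\Big).
\]
So this probability tends to zero with $\delta$, uniformly in $z$, $v$ and $\xi$. The claim follows because $H(z)=\EE\epsilon_{I(z+\epsilon)}$ and $\epsilon$ is integrable.

c) Let $(a,b)$ be a curvature bound. Mollify the defining inequality, integrate it along a segment, and pass to the limit. This gives $f'(r_2)-f'(r_1)\le\int_{r_1}^{r_2}(a+bH(z+ru))\,dr$ for all $r_1<r_2$. Hence $f''(r)\le a+bH(z+ru)$ wherever $f''$ exists. Take the infimum over $(a,b)$.

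d) Curvature bounds exist because $p$ is Lipschitz. By a) and the choice $u=0$, each of them is nonnegative on $[0,m]$. So $\Lambda$ is finite, nonnegative, concave and upper semicontinuous, hence continuous. If it vanished at an interior point, it would vanish identically. By c), $\varphi$ would then be affine, which contradicts $\varphi(z)\ge\max z$.
\end{proof}

\begin{lemma}\label{upper}
Let $\eta_1,\ldots,\eta_{T+1}>0$ and $\sigma_t=\eta_{t+1}-\eta_t$. Put $\Psi(s,\sigma)=\max_{h\in[0,m]}\{\Lambda(h)/(2s)+\sigma h\}$. Then
\[
R_T(\bfeta)\le m\eta_1+\sum_{t=1}^T\Psi(\eta_t,\sigma_t)+\sum_{t=1}^T|\sigma_t|\,\omega\Big(\frac{\max\{1,|\sigma_t|\}}{\eta_t}\Big).
\]
\end{lemma}

\begin{proof}
Since $\max\theta_T\le\varphi_{\eta_{T+1}}(\theta_T)$, the regret is at most
\[
m\eta_1+\sum_t\big[\varphi_{\eta_t}(\theta_t)-\varphi_{\eta_t}(\theta_{t-1})-\langle u_t,x_t\rangle\big]+\sum_t\big[\varphi_{\eta_{t+1}}(\theta_t)-\varphi_{\eta_t}(\theta_t)\big].
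\]
Let $z$ maximize $\Lambda\circ H$ on the segment from $\theta_{t-1}/\eta_t$ to $\theta_t/\eta_t$. By Lemma \ref{basic}c), the first bracket is at most $\Lambda(H(z))/(2\eta_t)$. By the mean value theorem, the second equals $\sigma_tH(\theta_t/\eta')$ for some $\eta'$ between $\eta_t$ and $\eta_{t+1}$. Finally, $\theta_t/\eta'=(z+v)/\xi$ with $\|v\|_\infty\le1/\eta_t$ and $|\xi-1|\le|\sigma_t|/\eta_t$. So replacing $H(\theta_t/\eta')$ by $H(z)$ costs at most the stated error.
\end{proof}

The next lemma is the main step in the lower bounds. It assumes nothing about the shape of the schedules.

\begin{lemma}\label{limit}
Let $\beta:[0,1]\to[0,\infty)$ be continuous. Suppose that, along a sequence $T\to\infty$, the schedules $\bfeta^T$ satisfy $R_n(\bfeta^T)\le\sqrt T(\beta(n/T)+o(1))$ uniformly in $n\le T$. Then there are a subsequence and functions $c,s$ on $(0,1)$ such that:
\begin{itemize}
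\item[a)] $\eta^T_{\lceil\tau T\rceil}/\sqrt T\to s(\tau)>0$ for almost all $\tau$;
\item[b)] for each $h\in[0,m]$, $c+hs$ is nonincreasing and $-\beta\le c\le c+hs\le0$;
\item[c)] for almost all $\tau$ and all $h\in[0,m]$, $-c'(\tau)-hs'(\tau)\ge\Lambda(h)/(2s(\tau))$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\delta=T^{-1/2}$ and $s_t=\delta\eta^T_t$. Define the scaled value of the environment by
\[
w_t(y)=\max\Big\{\delta\max\theta_n-\delta\sum_{k=t+1}^n\langle u_k,p(\theta_{k-1}/\eta^T_k)\rangle-\beta(n/T)\Big\}.
\]
The maximum is over $n\in\{t,\ldots,T\}$ and all payoff sequences starting from $\theta_t=y/\delta$. The function $w_t$ is continuous. We have $w_t(y)\ge\max y-\beta(t/T)$, and $w_0(0)\le o(1)$ by hypothesis. For $u\in\U$,
\begin{equation}\label{dp}
w_{t-1}(y)\ge w_t(y+\delta u)-\delta\,\partial_u\varphi_{s_t}(y).
\end{equation}
Iterating \eqref{dp} along a straight line gives
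\begin{equation}\label{travel}
w_t(y)\ge w_{t'}(y')-\|y-y'\|_\infty\qquad\text{if }t'-t\ge\sqrt T\,\|y-y'\|_\infty .
\end{equation}
In particular, $w_t$ is nonincreasing in $t$, and $w_t(y)\le\|y\|_\infty+o(1)$ for $t\ge\sqrt T\|y\|_\infty$.

\emph{Step 1: compactness.} By Helly's theorem and a diagonal argument, we may assume that $w_{\lceil\tau T\rceil}(y)$ converges for all $\tau\in(0,1)$ and all rational $y$. Let $E$ be the set of $\tau$ at which all these monotone limits are continuous. Its complement is countable.

Fix $\tau\in E$, a point $y$ and a rational point $y'$. Apply \eqref{travel} at times just before and just after $\tau$. It shows that the upper and lower limits of $w_{\lceil\tau T\rceil}(y)$ lie within $\|y-y'\|_\infty$ of the limit at $y'$. Hence $w_{\lceil\tau T\rceil}(y)\to v(\tau,y)$ for all $\tau\in E$ and all $y$. The limit is Lipschitz in $y$ and nonincreasing in $\tau$, and
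\begin{equation}\label{vb}
\max y-\beta(\tau)\le v(\tau,y)\le\|y\|_\infty .
\end{equation}

\emph{Step 2: testing.} Let $\psi\ge0$ be smooth with compact support, and let $u\in\U$. Multiply \eqref{dp} by $\psi$ and integrate. Move the shift $\delta u$ onto $\psi$ and expand to second order. Doing this for both $u$ and $-u$ gives
\[
\int(w_{t-1}-w_t)\psi\ge\delta|r_t|+\frac{\delta^2}2\int w_t\,\partial_u^2\psi-O(\delta^3),\qquad
r_t=\int(w_t-\varphi_{s_t})\,\partial_u\psi .
\]
The error is uniform over $t\ge\tau_1T$, for each fixed $\tau_1>0$. Take $\tau_1<\tau_2$ in $E$ and sum over $\lceil\tau_1T\rceil<t\le\lceil\tau_2T\rceil$. The left side and the sum of the second-order terms stay bounded. Therefore $T^{-1}\sum_t|r_t|=O(\delta)$. Dropping the terms $|r_t|$ and passing to the limit also gives
\begin{equation}\label{super}
\int\big(v(\tau_1,y)-v(\tau_2,y)\big)\psi\,dy\ge\frac12\int_{\tau_1}^{\tau_2}\!\!\int v\,\partial_u^2\psi\,dy\,d\tau .
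\end{equation}

\emph{Step 3: the form of the limit.} Let $\psi$ range over the rational translates and dilates of one bump function, and let $u$ range over $e_1,\ldots,e_N$. By Step 2 there is a further subsequence along which $r_{\lceil\tau T\rceil}\to0$ for all these $\psi$ and $u$, and all $\tau$ in a set $E'\subset E$ of full measure.

Fix $\tau\in E'$ and a limit point $\sigma\in[0,\infty]$ of $s_{\lceil\tau T\rceil}$. As $s\to\sigma$, the function $\varphi_s-ms$ converges locally uniformly. Its limit is $\varphi_\sigma-m\sigma$ if $\sigma<\infty$, and $\langle p(0),\cdot\rangle$ if $\sigma=\infty$. Since $r_{\lceil\tau T\rceil}\to0$, the function $v(\tau,\cdot)$ differs from this limit by a constant. By \eqref{vb} it is not affine, so $\sigma<\infty$.

For $\tau\in E$ define
\[
c(\tau)=\inf_y\{v(\tau,y)-\max y\},\qquad\bar c(\tau)=v(\tau,0).
\]
Both functions are nonincreasing, and $-\beta\le c\le\bar c\le0$. Extend them to the rest of $(0,1)$ by right limits, and set $s=(\bar c-c)/m$. Then b) holds, because $c+hs$ is a convex combination of $c$ and $\bar c$.

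By Lemma \ref{basic}a), $\inf_y\{\varphi_\sigma(y)-\max y\}=0$. Also $\varphi_\sigma(0)=m\sigma$. So for $\tau\in E'$ every limit point $\sigma$ equals $s(\tau)$, and
\[
v(\tau,\cdot)=\varphi_{s(\tau)}+c(\tau).
\]
This proves the convergence in a).

\emph{Step 4: differentiation.} Almost every $\tau\in E'$ is a point of differentiability of $c$ and $s$. At such a point, put $\tau_1=\tau$ in \eqref{super}, divide by $\tau_2-\tau$, and let $\tau_2\downarrow\tau$ in $E'$.

Suppose that $s(\tau)=0$. Then $s'(\tau)=0$, since $s\ge0$. Using $|\varphi_s-\varphi_0|\le ms$, we obtain $\frac12\partial_u^2\varphi_0\le-c'(\tau)$ in the sense of distributions. This is impossible for $u=e_1$, because $\varphi_0$ has a kink.

So $s=s(\tau)>0$. Dominated convergence now gives, for all $u\in\U$,
\[
\tfrac12\partial_u^2\varphi_s\le-c'-s'H(\cdot/s)
\]
in the sense of distributions. Thus $(-2sc',-2ss')$ is a curvature bound, which is c).
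\end{proof}

\subsection{Proof of Theorem \ref{exact}}
Below we use the fact that a nonincreasing function $f$ satisfies $f(a+)-f(b-)\ge\int_a^b(-f')$. Padding with zero payoffs shows that $R_n(\bfeta)\le R_T(\bfeta)$ for $n\le T$. So if $R_T(\bfeta^T)\le(C+o(1))\sqrt T$ along a sequence of horizons, Lemma \ref{limit} applies with $\beta\equiv C$.

i) Lemma \ref{upper} gives $R_T(\eta)\le m\eta+T\max\Lambda/(2\eta)$, and optimizing over $\eta$ gives the upper bound. For constant schedules, the function $s$ in Lemma \ref{limit} is almost everywhere equal to a constant. Parts b) and c) then give
\[
C\ge-c(1-)\ge-c(0+)+\frac{\max\Lambda}{2s}\ge ms+\frac{\max\Lambda}{2s}\ge\sqrt{2m\max\Lambda}.
\]

ii) The function $h(\tau)$ of \eqref{path} decreases continuously from $m$ to $0$, with $h'=-J/\Lambda(h)$ on $(0,1)$.

\emph{Lower bound and uniqueness.} By Lemma \ref{limit}b), the function $\tau\mapsto c(\tau)+h(\tau)s(\tau)$ is nonincreasing and takes values in $[-C,0]$. By Lemma \ref{limit}c),
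\[
C\ge\int_0^1(-c'-hs'-h's)\,d\tau\ge\int_0^1\Big(\frac{\Lambda(h)}{2s}+\frac{Js}{\Lambda(h)}\Big)d\tau\ge\sqrt{2J}.
\]
If $C=\sqrt{2J}$, equality in the last step forces $s=s^*$ almost everywhere. This argument applies to every subsequence, which gives the convergence in measure.

\emph{Upper bound.} The function $s^*$ is continuous and unimodal on $[0,1]$ and locally Lipschitz on $(0,1)$. It is therefore absolutely continuous. A change of variables gives $\int_0^1d\tau/s^*=m\sqrt{2/J}<\infty$. Almost everywhere we have $(s^*)'=-\Lambda'(h)/(2s^*)$. By concavity of $\Lambda$, the maximum defining $\Psi(s^*,(s^*)')$ is thus attained at $h(\tau)$.

Take the stated schedule, with $\eta_{T+1}=\eta_T$. Let $s_T$ and $\dot s_T$ be the step functions equal to $\eta_t/\sqrt T$ and $\sqrt T\sigma_t$ on the cell $((t-1)/T,t/T]$. Absolute continuity gives $\dot s_T\to(s^*)'$ in $L^1$.

We also have $1/s_T\to1/s^*$ in $L^1$. Indeed, the convergence is uniform on compact subintervals. By unimodality, $1/s_T$ is at most twice the average of $1/s^*$ on each cell, which controls the two ends.

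Now $\Psi$ is Lipschitz as a function of $(1/s,\sigma)$. The last sum in Lemma \ref{upper} equals $\sqrt T\int_0^1|\dot s_T|\,\omega(\delta_T)\,d\tau$ for step functions $\delta_T$ that tend to zero pointwise on $(0,1)$. Since $\omega\le m$, this sum is $o(\sqrt T)$. Lemma \ref{upper} and an integration by parts give
\begin{align*}
\limsup_{T\to\infty}\frac{R_T(\bfeta)}{\sqrt T}
&\le ms^*(0)+\int_0^1\Big(\frac{\Lambda(h)}{2s^*}+h\,(s^*)'\Big)d\tau\\
&=\int_0^1\Big(\frac{\Lambda(h)}{2s^*}-h's^*\Big)d\tau=\sqrt{2J}.
\end{align*}

iii) Put $P=h_*\Lambda(h_*)>0$.

\emph{Upper bound.} For all $h\in[0,m]$ we have $\Lambda(h)/\Lambda(h_*)+h/h_*\le2$. Otherwise, by concavity, a small move from $h_*$ toward $h$ would increase $h\Lambda(h)$. For the stated schedule, $0\le\sigma_t\le\eta_1/(2\sqrt t)$, and so $\Psi(\eta_t,\sigma_t)\le\sqrt{P/t}$. The last sum in Lemma \ref{upper} is $o(\sqrt T)$ by Lemma \ref{basic}b). Hence $R_T(\bfeta)\le2\sqrt{PT}+o(\sqrt T)$.

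\emph{Lower bound.} Suppose that $\limsup_TR_T(\bfeta)/\sqrt T<C$. Then $R_n(\bfeta)\le C\sqrt n+O(1)$, and Lemma \ref{limit} applies with $\beta(\tau)=C\sqrt\tau$. Let $Z(\tau)=\int_0^\tau\Lambda(h_*)/(2s)$. Parts b) and c) give $c+h_*s\le-Z$, and therefore
\[
Z+h_*s\le C\sqrt\tau .
\]
This has two consequences. First, $s\le C\sqrt\tau/h_*$, so $Z(\tau)\ge P\sqrt\tau/C$. Second, $C^2\tau\ge4Zh_*s=2PZ/Z'$ almost everywhere. Integrating $(\log Z)'\ge2P/(C^2\tau)$ gives $Z(\tau)=O(\tau^{2P/C^2})$ as $\tau\downarrow0$. The two estimates are compatible only if $2P/C^2\le\frac12$, that is, $C\ge2\sqrt P$.\qed

\subsection{Proof of Proposition \ref{gnl}}
Fix $z$ and let $x=p(z)$. Let $P_k$ be the probability of nest $k$, and $P_{i|k}$ the conditional probability of $i$ given $k$, so that $x_i=\sum_kP_kP_{i|k}$. Regard $u$ as a random variable through the chosen alternative. Differentiating twice and using the law of total variance,
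\begin{equation}\label{hess}
\langle u,\nabla^2\varphi(z)u\rangle=\sum_k\frac{P_k}{\lambda_k}\Var(u\mid k)+\Var\big(\EE[u\mid k]\big)\le\frac{\Var(u)}\lambda .
\end{equation}
Thus $S(\eta)\le1/(2\lambda\eta)$ and $B_T(\eta)\le m\eta$. By Theorem \ref{main} and Corollary \ref{iff}, the model is regular.

Next, Jensen's inequality gives
\[
e^{z_i-\varphi(z)}=\sum_k\alpha_{ik}e^{z_i-\varphi(z)}=\sum_kP_kP_{i|k}^{\lambda_k}\le\sum_kP_kP_{i|k}^{\lambda}\le x_i^\lambda .
\]
Take logarithms and average with the weights $x_i$. We get $H(z)\ge\lambda\Ent(x)$, where $\Ent$ is the Shannon entropy. Choosing $z$ with $x_1=\frac12$ shows that $m\ge\lambda\log2$.

The maximum of $\Var(u)$ over $\U$ is attained at a sign vector. If that vector has mean $r$ under $x$, its variance is $1-r^2$ and its entropy is
\[
\log2-\sum_{n\ge1}\frac{r^{2n}}{2n(2n-1)}\ge(1-r^2)\log2 .
\]
Hence $\Var(u)\le\min\{1,\Ent(x)/\log2\}$. Together with \eqref{hess}, this proves the bound on $\Lambda$. The three constants follow by substitution.

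Now consider a nested logit with even nests and a common parameter. At $z=0$, a sign vector that is balanced within each nest gives curvature $1/\lambda$ in \eqref{hess}, and $H(0)=m$. Next, keep two coordinates from one nest at zero and send all others to $-\infty$ at the same rate. Give the two coordinates opposite signs in $u$. Then the curvature tends to $1/\lambda$, and $H$ tends to $\lambda\log2$.

It follows that $\Lambda(m)=\Lambda(\lambda\log2)=1/\lambda$. Since $\Lambda$ is concave and $\Lambda(0)\ge0$, it coincides with its upper bound.\qed

\end{document}
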